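# OPTIMAL ESTIMATION OF THE HELLINGER CENTER OF AN ASYMMETRIC DENSITY

Claude

*Autonomous unpublished manuscript*

The target of Beran's adaptive location estimator is the point of reflection that brings a density closest, in Hellinger distance, to its mirror image. The minimax rate for estimating this point is found under three assumptions: an $L_2$ bound on the $m$th derivative of the root density, a bound on the $p$th moment, and quadratic separation of the optimum. The rate is slower than $n^{-1/2}$ for every integer $m\ge1$ and every $p>0$. For bounded Fisher information and second moment it is $(n\log n)^{-1/4}$. Every estimator fails to be root-$n$ consistent at some fixed, positive, infinitely differentiable density arbitrarily close to the normal. For $m=1$, the dependence of the rate on the amount of asymmetry is also found. An example shows that a technical condition in Beran's limit theorem cannot be dropped.

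*Key words and phrases.* Minimum Hellinger distance, adaptive location estimator, asymmetry, minimax rate, nonsmooth functional, deconvolution.

**1. Introduction.** A sample $X_1,\dots,X_n$ is drawn from a density $g$ on the real line, not necessarily symmetric. Put $s=g^{1/2}$ and

$$r_s(t)=\int s(2t-x)s(x)\,dx .\tag{1.1}$$

The squared Hellinger distance between $g$ and its reflection about $t$ is $2-2r_s(t)$. When $r_s$ has a single maximizer, we denote it by $T(s)$ and call it the *Hellinger center* of $g$.

Beran (1978) formed an estimator $\hat\theta_n$ by applying $T$ to the truncated square root of a window density estimate. He proved it efficient at every symmetric density with finite Fisher information. Without symmetry, he gave conditions under which $\hat\theta_n$ is consistent for $T(s)$ and $n^{1/2}(\hat\theta_n-\theta_n)$ is asymptotically normal. Here $\theta_n$ is the center of a smoothed and truncated version of $g$, so it depends on the window and on $n$. The limiting variance depends on $g$ alone. This suggests that $\theta_n-T(s)$ is an ordinary smoothing bias, removable under enough regularity. Two questions arise:

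(1) Do sufficiently strong smoothness and moment assumptions allow some estimator to be root-$n$ consistent for $T(s)$ itself?

(2) If not, what is the best rate?

These questions appear not to have been raised. The adaptive estimators of Stone (1975), Laha (2021), Compton and Valiant (2025) and Wang and Gao (2026) aim at a center of symmetry. Wu and Karunamuni (2015) extend the Hellinger method to other semiparametric models.

The closest results concern integral functionals. Smooth ones become root-$n$ estimable once the density is smooth enough (Bickel and Ritov (1988), Birgé and Massart (1995)), although a finite information bound does not by itself ensure this (Ritov and Bickel (1990)). Nonsmooth ones were treated by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). Sharp rates involving $n\log n$ are known for the Hellinger distance between discrete distributions (Han, Jiao and Weissman (2016)), for $L_r$-norms in white noise (Han, Jiao and Mukherjee (2020)), and for the entropy of a density whose order of smoothness is at most two (Han, Jiao, Weissman and Wu (2020)).

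This paper answers (1) in the negative and settles (2) for the following classes. Let $m\ge1$ be an integer, let $p>0$, and put

$$q=\frac{p(m-1)}{2m},\qquad q_*=\frac m{2m+1},\qquad N=n\log n .$$

Suppose that $\int (s^{(m)})^2$ and $\int|x|^pg$ are bounded and that $r_s$ falls away quadratically from its maximum, with constants generous enough to admit a neighborhood of the normal density. Then the minimax rate for $T(s)$ is

$$\varepsilon_n=\begin{cases}N^{-m/(2m+1)}&\text{if }q>q_*,\\ n^{-m/(2m+1)}&\text{if }q=q_*,\\ N^{-p(2m-1)/(2mp+2m+p)}&\text{if }q<q_* .\end{cases}\tag{1.2}$$

The logarithmic gain disappears exactly at the boundary between the two main regimes. Bounded Fisher information is the case $m=1$, where $\varepsilon_n=N^{-p/(3p+2)}$.

The difficulty comes from regions where $g$ is very small but its mirror image is not. There the derivative of (1.1) depends on local averages of $g^{1/2}$, while sparse data mainly measure local averages of $g$. A symmetric density has no such regions.

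The lower bound (Section 3) uses the moment-matching method of the papers on nonsmooth functionals just cited. The upper bound (Section 4) converts cell counts exactly into folded normal variables and recovers local polynomials from square roots of cell probabilities. This avoids smoothing $g$ with a nonnegative kernel, the step that limits the entropy result to order two, and it works for every $m$. Section 5 treats nearly symmetric densities, and Section 6 returns to Beran's own estimator.

**2. The functional and the rate.** Let $\|\cdot\|$ and $\|\cdot\|_I$ be the $L_2$-norms over the line and over an interval $I$. Put $\langle x\rangle=1+|x|$ and

$$\|s\|_{m,p}=\|s^{(m)}\|+\|\langle x\rangle^{p/2}s\| .$$

The nonnegative functions with $\|s\|=1$ and $\|s\|_{m,p}<\infty$ form a complete metric space $\mathscr S_{m,p}$. Sampling from $s^2$ is indicated by $P_s$ and $E_s$. The letters $c,C$ denote positive constants, independent of $n$, which may change between appearances. The relation $\asymp$ means equality up to such constants.

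Let $\mathscr G=\mathscr G(m,p,L,\kappa)$ consist of those $s\in\mathscr S_{m,p}$ which satisfy two assumptions:

S1. $\|s\|_{m,p}\le L$.

S2. $r_s(T(s))-r_s(t)\ge\kappa\min\{(t-T(s))^2,1\}$ for every real $t$.

Since $\kappa\le r_s(T(s))$ and $r_s(t)\le2\|s1_{\{|x|\ge|t|\}}\|\le2L\langle t\rangle^{-p/2}$, every $s\in\mathscr G$ has

$$|T(s)|\le B=(2L/\kappa)^{2/p}.\tag{2.1}$$

Both bounds use the same truncation point and length scales. With $\varepsilon=\varepsilon_n$, define

$$a=\varepsilon^{-1/(q+p/2)},\qquad h(x)=(\varepsilon\langle x\rangle^q)^{1/m},\qquad k(x)=\langle x\rangle^{-p/(2m)} .$$

Then

$$k^{m-1}=\langle x\rangle^{-q},\qquad \langle x\rangle^q/k=\langle x\rangle^{p/2},\qquad h^mk^{m-1}=\varepsilon,\qquad (h/k)^m=(\langle x\rangle/a)^{q+p/2}.\tag{2.2}$$

In each of the three cases of (1.2),

$$\int_0^ah(x)^{-2m-1}dx=\varepsilon^{-1/q_*}\int_0^a\langle x\rangle^{-q/q_*}dx\asymp N.\tag{2.3}$$

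The same holds if the lower limit is any fixed positive number. Note also that $\varepsilon_n\ge N^{-q_*}$ for large $n$.

LEMMA 1. $\|\langle x\rangle^qs'\|\le C\|s\|_{m,p}$.

PROOF. On an interval $I$ of length $k$, the standard interpolation inequality reads $\|s'\|_I\le C(k^{-1}\|s\|_I+k^{m-1}\|s^{(m)}\|_I)$. Partition the line into intervals whose lengths are comparable to $k(x)$. Multiply by $\langle x\rangle^q$, use (2.2), and sum the squares.

In particular, the Fisher information $4\|s'\|^2$ is finite on $\mathscr S_{m,p}$. Whenever $s,s'\in L_2$, the function $r_s$ vanishes at infinity and has continuous derivatives

$$r_s'(t)=2(s'*s)(2t),\qquad r_s''(t)=4(s'*s')(2t).\tag{2.4}$$

Call such an $s\ge0$ *nondegenerate* if $r_s$ has a unique maximizer and $r_s''(T(s))<0$. Normalization is immaterial here, since $T$ is unchanged when $s$ is multiplied by a positive constant. Every symmetric root density with $s'\in L_2$ is nondegenerate, with $r_s''(T(s))=-4\|s'\|^2$.

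LEMMA 2. *Let $s_0$ be nondegenerate. There are positive constants $\kappa,C$ such that every $s\ge0$ with $\|s-s_0\|+\|s'-s_0'\|$ sufficiently small is nondegenerate, satisfies* S2, *and has*

$$T(s)-T(s_0)=\lambda\,r_s'(T(s_0))\quad\text{for some }\lambda\in[C^{-1},C].\tag{2.5}$$

PROOF. Choose a compact interval $I$, centered at $T(s_0)$, on which $r_{s_0}''<0$. By (2.4) and Cauchy–Schwarz, $r_s$ and its first two derivatives converge uniformly on the line as $s\to s_0$. For $s$ near $s_0$, therefore, $-C\le r_s''\le-C^{-1}$ on $I$, and $r_s\le r_s(T(s_0))-C^{-1}$ outside the interior of $I$. Taylor's theorem gives all the assertions.

Thus the nondegenerate members of $\mathscr S_{m,p}$ form an open set, on which $T$ is continuous. If $L$ is large and $\kappa$ small, $\mathscr G$ contains a neighborhood of the standard normal root density.

**3. Lower bounds.** The first theorem of this section is a local minimax bound. The second concerns fixed densities, as Beran's limit theorem does. Estimators may be randomized.

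THEOREM 1. *Let $\mathscr V$ be a nonempty open subset of $\mathscr S_{m,p}$ whose members are nondegenerate. Let $\mathscr V_0$ consist of its infinitely differentiable, compactly supported members. There is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{s\in\mathscr V_0}P_s[\,|T_n-T(s)|>c\varepsilon_n]\ge\tfrac13 .$$

Let $\mathscr S_\infty$ be the intersection of all the spaces $\mathscr S_{m,p}$, with the complete metrizable topology defined by their norms. Its members are infinitely differentiable, and their squares have moments of all orders.

THEOREM 2. *Let $\{T_n\}$ be any sequence of estimators.*

(i) *If $0<\eta_n=o(\varepsilon_n)$, the nondegenerate $s$ under which $T_n-T(s)=O_p(\eta_n)$ form a set of first category in $\mathscr S_{m,p}$.*

(ii) *The nondegenerate $s$ under which $T_n-T(s)=O_p(n^{-1/2})$ form a set of first category in $\mathscr S_\infty$. In particular, every neighborhood in $\mathscr S_\infty$ of the normal root density contains an everywhere positive, nondegenerate $s$ under which $n^{1/2}(T_n-T(s))$ is not bounded in probability.*

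The proof requires two priors with matching moments. Priors of this kind appear in Wu and Yang (2016); the following construction is explicit.

LEMMA 3. *For each integer $K\ge1$ there are distributions $\pi_0,\pi_1$ for a variable $U\in[0,K]$ such that, with absolute constants,*

$$E_0U^2+E_1U^2\le C,\qquad E_1U-E_0U\ge c .$$

*For $0\le\gamma\le e^{-2}$, the two resulting mixtures of Poisson distributions with mean $\gamma U^2/K$ are within total variation distance $e^{-2K}$.*

PROOF. Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $[\sin(K\phi/2)/\sin(\phi/2)]^4$. The normalizing divisor is of order $K^3$. Being a squared Fejér kernel, $J=\sum_{|j|\le2K-2}J_je^{ij\phi}$ with $J_j\ge0$ and $\sum J_j=J(0)\asymp K$.

Set $U=K|\sin(\phi/2)|$. Give $\phi$ the density $J(\phi)(1+\cos4K\phi)$ under $\pi_0$ and $J(\phi)(1-\cos4K\phi)$ under $\pi_1$. In both cases

$$EU^2\le CK^{-1}\int_{-\pi}^\pi\frac{\sin^2(K\phi/2)}{\sin^2(\phi/2)}\,d\phi\le C .$$

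Since $\int_{-\pi}^{\pi}|\sin(\phi/2)|\cos j\phi\,d\phi=-4/(4j^2-1)$,

$$E_1U-E_0U=8K\sum_j\frac{J_j}{4(4K+j)^2-1}\ge c .$$

For $j\le2K$, the trigonometric polynomial $U^{2j}J$ has degree less than $4K$, so $E_0U^{2j}=E_1U^{2j}$. Expand the Poisson probabilities in powers of their mean, which is at most $\gamma K$. The total variation distance is then at most

$$\tfrac12\sum_{j>2K}\frac{(2\gamma K)^j}{j!}\le\tfrac12\sum_{j>2K}(e\gamma)^j\le e^{-2K}.$$

PROOF OF THEOREM 1. Truncation, mollification and normalization show that $\mathscr V_0$ has a member $s_0$. Translation replaces the norm by an equivalent one, so we may suppose $T(s_0)=0$. Let the support of $s_0$ lie in $(-R,R)$, with $R\ge1$. Fix an infinitely differentiable $\psi$ which is positive on $(0,1)$, zero elsewhere, symmetric about $\frac12$ and increasing on $[0,\frac12]$.

Let $\ell$ run through the powers of two in $[R,a]$. By (2.2), we can choose powers of two $h_\ell\asymp h(\ell)$ and $k_\ell\asymp k(\ell)$ with $2h_\ell\le k_\ell\le1$. Moreover $\max_\ell h_\ell\le Ck(a)\to0$. Put $\rho_\ell^2=\ell h_\ell^{-2m-1}/N$, so that $\sum\rho_\ell^2\asymp1$ by (2.3).

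Divide $[\ell,2\ell]$ into blocks of length $k_\ell$, and each block into cells of length $h_\ell$. Attach a variable $U_i\ge0$ to cell $i$. Define

$$\begin{aligned}v(x)&=\rho_\ell\,\ell^{-1/2}k_\ell^m\,\psi((x-y)/k_\ell)&&\text{on the block starting at }y,\\ u(x)&=\rho_\ell\,\ell^{-1/2}h_\ell^m\,U_i\,\psi((x-y_i)/h_\ell)&&\text{on the cell starting at }y_i,\end{aligned}$$

with both functions zero elsewhere. For a small fixed $\tau>0$, let

$$s(x)=s_0(x)+\tau u(x)+\tau v(-x).\tag{3.1}$$

The support of $s_0$ is disjoint from those of $u$, $v$ and their reflections. Hence (2.4) and an integration by parts give

$$r_s'(0)=-4\tau^2\int uv'=-4\tau^2\sum_i\beta_iU_i ,$$

with nonrandom $\beta_i$. These coefficients are positive in the left half of each block and take the opposite values in the right half. Over $[\ell,2\ell]$, their absolute values add up to

$$\rho_\ell^2h_\ell^mk_\ell^{m-1}\int_0^1\psi(\{jy\})|\psi'(y)|\,dy,\qquad j=k_\ell/h_\ell,$$

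where $\{\cdot\}$ denotes fractional part. The integral is positive for each $j$ and has a positive limit as $j\to\infty$. Each single coefficient has absolute value at most $C\rho_\ell^2h_\ell^{m+1}k_\ell^{m-1}/\ell$. Therefore, by (2.2),

$$\sum\beta_i=0,\qquad\sum|\beta_i|\asymp\varepsilon,\qquad\max|\beta_i|=o(\varepsilon).\tag{3.2}$$

Take $K=\lceil(1+1/p)\log n\rceil$ in Lemma 3. Under the prior $\Pi_+$, let the $U_i$ be independent, with law $\pi_1$ if $\beta_i<0$ and $\pi_0$ if $\beta_i>0$. Under $\Pi_-$, interchange the two laws. By (3.2), under $\Pi_\pm$ the variable $\pm r_s'(0)$ has mean at least $c\tau^2\varepsilon$ and variance $o(\varepsilon^2)$.

Since $\ell^ph_\ell^{2m}\le\ell^pk_\ell^{2m}\le C$, we also have

$$E\|u\|_{m,p}^2+\|v\|_{m,p}^2\le C\sum\rho_\ell^2\le C .$$

Choose $\eta>0$ so small that the event

$$\tau(\|u\|_{m,p}+\|v\|_{m,p})\le\eta\tag{3.3}$$

implies both $s/\|s\|\in\mathscr V_0$ and (2.5). By Markov's inequality, (3.3) has probability at least $0.95$ when $\tau$ is small. Thus there is a $c_1>0$ such that, for large $n$,

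$$\Pi_\pm[\,s/\|s\|\in\mathscr V_0,\ \pm T(s)>c_1\varepsilon\,]\ge0.9 .\tag{3.4}$$

Now observe a Poisson process with intensity $2ns^2$. The count in cell $i$ has mean

$$2n\tau^2\|\psi\|^2\rho_\ell^2\ell^{-1}h_\ell^{2m+1}U_i^2\le C\tau^2U_i^2/\log n .\tag{3.5}$$

Lemma 3 applies if $\tau$ is small. Given the cell counts, the law of the process does not involve the $U_i$. There are $\sum\ell/h_\ell\le CN$ cells. The marginal laws of the process under the two priors therefore differ in total variation by at most $CNe^{-2K}$, which tends to zero.

Because $\|s\|\ge1$, the process has at least $n$ points with probability tending to one. In that event, $n$ of its points chosen in random order form a sample from $s^2/\|s\|^2$. Apply $T_n$ to them and decide between $\Pi_+$ and $\Pi_-$ by its sign. Let $\alpha_n$ be the supremum in the theorem, with $c=c_1$. By (3.4), the two error probabilities add up to at most $2\alpha_n+0.2+o(1)$. By the total variation bound, they add up to at least $1-o(1)$. The remainders do not depend on $T_n$, and the theorem follows.

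PROOF OF THEOREM 2. For (i), put $\eta_n'=(\eta_n\varepsilon_n)^{1/2}$. Let $F_j$ be the set of nondegenerate $s$ such that

$$P_s[\,|T_n-T(s)|>\eta_n']\le\tfrac14\quad\text{for all }n\ge j .$$

The set in question is contained in $\bigcup F_j$. For fixed $n$, the displayed probability is lower semicontinuous in $s$, because $T$ is continuous and the law of the sample is continuous in total variation. So $F_j$ is closed relative to the open set of nondegenerate root densities. By Theorem 1 it has no interior point. This proves (i).

For (ii), use $\eta_n'=n^{-1/2}\log n$, which is $o(\varepsilon_n)$ for all $m,p$. Any finite number of the norms are dominated by a multiple of a single one. Each neighborhood in $\mathscr S_\infty$ of a nondegenerate point therefore contains a set $\mathscr V_0$ as in Theorem 1, and the same argument applies. Finally, the root densities which are positive on $[-j,j]$ form a dense open set for each $j$. Baire's theorem gives the last assertion.

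**4. An estimator attaining the rate.** The rate (1.2) can be reached without giving up efficiency under symmetry.

THEOREM 3. *For given $m,p,L,\kappa$ there are estimators $\theta_n^*$ such that, for all large $n$,*

$$\sup_{s\in\mathscr G}E_s|\theta_n^*-T(s)|\le C\varepsilon_n .$$

*Under each symmetric $s\in\mathscr G$, $\theta_n^*$ equals Beran's estimator with probability tending to one, and hence is asymptotically efficient.*

By Theorems 1 and 3, the minimax risk over $\mathscr G$ has exact order $\varepsilon_n$ whenever $\mathscr G$ has an interior point. The estimator uses the four constants of the class; adaptation to them is not considered here.

Two lemmas prepare the construction. The first rests on the classical representation of a noncentral chi-squared law as a Poisson mixture. It is an exact counterpart of approximate root transformations such as that of Brown, Carter, Low and Zhang (2004). The subsequent bias correction uses a deconvolution kernel (Stefanski and Carroll (1990)) and is akin to the trigonometric approximation of Lepski, Nemirovski and Spokoiny (1999).

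LEMMA 4. *Let $F$ be Lipschitz on $[0,\infty)^d$ and let $\omega\ge1$. Let $Z_1,\dots,Z_d$ be independent Poisson variables with means $z_j^2/2$, where $z_j\ge0$. Given these, draw independent $Y_j\ge0$ with $Y_j^2\sim\chi^2_{2Z_j+1}$. There is a function $F^\omega$ such that, for all $z$,*

$$|EF^\omega(Y)-F(z)|\le C/\omega,\qquad\operatorname{Var}F^\omega(Y)\le Ce^{2\omega^2}.$$

*Here $C$ depends only on $d$ and the Lipschitz constant.*

PROOF. We have $Ee^{-tY_j^2}=(1+2t)^{-1/2}\exp\{-tz_j^2/(1+2t)\}$. So $Y$ is distributed as $(|z_j+\xi_j|)_{j\le d}$, with $\xi$ standard normal in $R^d$.

Extend $F$ to be even in each coordinate. Fix a smooth radial function $\varphi$, supported in the unit ball, with $\varphi(0)=1$. Let $H_\omega$ and $D_\omega$ have Fourier transforms $\varphi(t/\omega)$ and $\varphi(t/\omega)e^{|t|^2/2}$. The $L_1$-norm of $D_\omega$ is bounded by a constant times the sum of the $L_2$-norms of the derivatives of its transform through order $d$. Hence it is at most $C\omega^Ce^{\omega^2/2}\le Ce^{\omega^2}$.

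The function $F^\omega=F*D_\omega$ is even in each coordinate and has Lipschitz constant at most $Ce^{\omega^2}$. Thus $F^\omega(Y)$ is distributed as $F^\omega(z+\xi)$, and the variance bound follows. Its mean is $F*H_\omega(z)$, which differs from $F(z)$ by at most $C\omega^{-1}\int|y||H_1(y)|\,dy$.

Now take $d=4m^2$ and divide $[0,1]$ into equal intervals $I_1,\dots,I_d$. Put $A(f)=(\|f\|_{I_j})_{j\le d}$. Let $\mathscr P$ be the space of polynomials of degree less than $m$.

LEMMA 5. *There is a Lipschitz map $\Phi:[0,\infty)^d\to\mathscr P$ such that $\Phi(A(P))=P$ for every $P\in\mathscr P$ which is nonnegative on $[0,1]$.*

PROOF. Let $P\ne Q$ be two such polynomials, labelled so that $D=\max_{[0,1]}|P-Q|$ is a value of $P-Q$. Markov's inequality for polynomials gives $|(P-Q)'|\le2m^2D$ on $[0,1]$. Hence $P-Q\ge D/2$ throughout some $I_j$. By equivalence of norms on $\mathscr P$,

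$$\|P\|_{I_j}^2-\|Q\|_{I_j}^2\ge\tfrac12D\int_{I_j}(P+Q)\ge cD(\|P\|_{I_j}+\|Q\|_{I_j}).$$

Thus $|A(P)-A(Q)|\ge cD$, and $A$ has a Lipschitz inverse on the image of these polynomials. Extend each coefficient of the inverse to a Lipschitz function on $[0,\infty)^d$ (McShane (1934)).

PROOF OF THEOREM 3. We construct an estimate of $s$ with small bias, and then show that its large variance is averaged away in (1.1). All constants are uniform over $\mathscr G$.

*Construction.* Set $x_0=0$, and for $i\ge0$ put $x_{i+1}=x_i+h(x_i)$ and $x_{-i}=-x_i$. Let $M$ be the first positive index with $\langle x_M\rangle\ge a$. For $|i|\le M$, let $J_i=[x_i,x_{i+1}]$ have length $h_i$, and let $J_i^*=[x_{i-1},x_{i+1}]$. These lengths are bounded, by (2.2). Consequently $\langle x\rangle\asymp\langle x_i\rangle$ on $J_i^*$, and both parts of $J_i^*$ have length comparable to $h(x_i)$. From (2.2) and (2.3),

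$$\langle x_i\rangle^{-q}\asymp\varepsilon h_i^{-m},\qquad\langle x_i\rangle^qh_i^{-1}\le Ch_i^{-m},\qquad\sum_ih_i^{-2m}\le CN.\tag{4.1}$$

Let $\chi_i$ be the piecewise linear hat function on $J_i^*$ with $\chi_i(x_i)=1$. Then $\chi=\sum\chi_i$ equals one on $[-x_M,x_M]$.

Draw independent Poisson variables $\nu_1,\nu_2$ with mean $n/4$. From an unending sample, the first $\nu_1$ and the next $\nu_2$ observations give independent Poisson processes of intensity $ng/4$. We work with these processes for now.

For either process, count the points in $d$ equal parts of $J_i$. The counts have means $z_j^2/2$, where

$$z=A(f_i),\qquad f_i(y)=(nh_i/2)^{1/2}s(x_i+h_iy).$$

Generate the vector $Y^{(i)}$ of Lemma 4, independently for each $i$ and each process. Take $\omega^2=\delta\log n$ with $\delta=1/(16m+8)$. Form $\Phi^\omega$ coefficientwise, and put

$$\tilde P_i(x)=(nh_i/2)^{-1/2}\,[\Phi^\omega(Y^{(i)})]\big((x-x_i)/h_i\big),\qquad\tilde s=\sum_{|i|\le M}\chi_i\tilde P_i .$$

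The two processes yield independent copies $\tilde s_1,\tilde s_2$. Let $\tilde\theta$ be the smallest maximizer over $[-B,B]$ of $\tilde r(t)=(\tilde s_1*\tilde s_2)(2t)$.

*Bias.* Let $I$ be the image of $J_i^*$ in the variable $y$. It contains $[0,1]$ and has bounded length. Put $\eta=\|f_i^{(m)}\|_I$. The Taylor polynomial of $f_i$ at zero, of degree $m-1$, is uniformly within $C\eta$ of $f_i$ on $I$. Its derivative is within $C\eta$ of $f_i'$ in $L_2(I)$. Adding $C\eta$ to it gives a polynomial $P$, nonnegative on $[0,1]$, with $|A(P)-A(f_i)|\le C\eta$.

By Lemmas 4 and 5, $E\Phi^\omega(Y^{(i)})$ is within $C(\eta+\omega^{-1})$ of $P$ in any fixed norm on $\mathscr P$. Write $|f|_i=\|f\|_{J_i^*}+h_i\|f'\|_{J_i^*}$. Returning to the variable $x$, we obtain

$$|E\tilde P_i-s|_i\le C\big(h_i^m\|s^{(m)}\|_{J_i^*}+N^{-1/2}\big),\qquad E|\tilde P_i-E\tilde P_i|_i^2\le Cn^{2\delta-1}.\tag{4.2}$$

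Hence, by S1 and (4.1),

$$\sum_ih_i^{-2m}|E\tilde P_i-s|_i^2\le C.\tag{4.3}$$

Let $\bar s=E\tilde s$ and

$$b=\bar s-s=\sum_i\chi_i(E\tilde P_i-s)-(1-\chi)s .$$

We claim that

$$\|\langle x\rangle^{-q}b\|\le C\varepsilon,\qquad\|\langle x\rangle^qb'\|\le C.\tag{4.4}$$

For the sum, both bounds follow from (4.1) and (4.3), because $|\chi_if|_i\le C|f|_i$ and at most two hats overlap. Where $\chi\ne1$ we have $\langle x\rangle\ge a$, so $\langle x\rangle^{-q}\le\varepsilon\langle x\rangle^{p/2}$. Where $\chi'\ne0$ we have $h\asymp k$, so $\langle x\rangle^q|\chi'|\le C\langle x\rangle^{p/2}$. Assumption S1 and Lemma 1 now give both bounds for $(1-\chi)s$.

For $|t|\le B$, the weights $\langle x\rangle$ and $\langle2t-x\rangle$ are comparable. By Cauchy–Schwarz, Lemma 1 and (4.4),

$$|(E\tilde r-r_s)'(t)|=2\,|((2s'+b')*b)(2t)|\le C\varepsilon.\tag{4.5}$$

*Variance.* Put $\zeta_j=\tilde s_j-\bar s$. Independence of the $\tilde P_i$ and (4.2) give, for each fixed $f\in L_2$,

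$$E\Big(\int f\zeta_j\Big)^2\le Cn^{2\delta-1}\|f\|^2 .$$

Also $\|\bar s'\|\le C$ and

$$E\|\tilde s_1'\|^2\le C+Cn^{2\delta-1}\sum h_i^{-2}\le Cn^{2\delta}\log n .$$

The random part of $\tilde r'$ is

$$W(t)=(\tilde r-E\tilde r)'(t)=2(\bar s'*\zeta_1+\tilde s_1'*\zeta_2)(2t).$$

Conditioning on $\tilde s_1$ in the second term shows that $EW(t)^2\le Cn^{4\delta-1}\log n$ for every $t$. Write $T=T(s)$ and

$$W^*=\max_{j\ge0:\ 2^j\varepsilon\le2B}\ (2^j\varepsilon)^{-1}\int_{|t-T|\le2^{j+1}\varepsilon}|W(t)|\,dt .$$

The maximum has $O(\log n)$ terms, and $2\delta<\frac12-q_*$. Therefore

$$EW^*\le Cn^{2\delta-1/2}(\log n)^{3/2}=o(\varepsilon).\tag{4.6}$$

*Conclusion.* Let $D=|\tilde\theta-T|$. By (2.1), $D\le2B$ and $\tilde r(\tilde\theta)\ge\tilde r(T)$. If $D\ge\varepsilon$, then S2 and (4.5) give

$$\kappa\min\{D^2,1\}\le(\tilde r-r_s)(\tilde\theta)-(\tilde r-r_s)(T)\le D(C\varepsilon+W^*).$$

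So $D\le C(\varepsilon+W^*)$ in all cases.

Replace $\tilde\theta$ by zero when $\nu_1+\nu_2>n$, an event of exponentially small probability. Let $\bar\theta_n$ be the conditional expectation of the result given $X_1,\dots,X_n$. This is a nonrandomized estimator, and by (4.6)

$$|\bar\theta_n-T|\le C_0\varepsilon+R_n,\qquad R_n\ge0,\qquad\sup_{\mathscr G}E_sR_n=o(\varepsilon).$$

Define $\theta_n^*$ as the point of $[\bar\theta_n-2C_0\varepsilon,\ \bar\theta_n+2C_0\varepsilon]$ nearest to $\hat\theta_n$. The risk bound follows. Under a symmetric density with finite Fisher information, $\hat\theta_n$ is asymptotically efficient when tuned as in Theorem 3 of Beran (1978). In particular $\hat\theta_n-T=O_p(n^{-1/2})=o_p(\varepsilon)$, so $\hat\theta_n$ lies in the interval with probability tending to one.

**5. Nearly symmetric densities.** Small departures from symmetry are the ones relevant to robustness. Let $\mathscr G(\Delta)$ consist of those $s\in\mathscr G$ with $\|s-s(2T(s)-\cdot)\|\le\Delta$.

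THEOREM 4. *Suppose that $m=1$ and that $\mathscr G$ contains a neighborhood of the standard normal root density. For all large $n$, uniformly in $\Delta\ge0$,*

$$\inf_{T_n}\sup_{s\in\mathscr G(\Delta)}E_s|T_n-T(s)|\asymp n^{-1/2}+\min\{\Delta,\ (n\log n)^{-p/(3p+2)}\}.$$

Over these classes, root-$n$ accuracy is possible exactly when $\Delta=O(n^{-1/2})$, which is the scale of the perturbations in Beran's robustness theorem. Until $\Delta$ reaches $\varepsilon_n$, no estimator has a better rate than an ordinary $M$-estimator which ignores the asymmetry.

PROOF. For the upper bound, Theorem 3 leaves us to attain $C(n^{-1/2}+\Delta)$. Let $\Lambda(t)=E_s\arctan(X_1-t)$, let $\hat\Lambda$ be its empirical version, and let $\hat\mu$ minimize $|\hat\Lambda|$ over $[-B,B]$. The moment bound gives $-\Lambda'\ge c$ on this interval. Since the arctangent is odd,

$$|\Lambda(T)|\le\frac\pi4\int|g(x)-g(2T-x)|\,dx\le\frac\pi2\Delta .$$

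Therefore

$$c|\hat\mu-T|\le|\Lambda(\hat\mu)|+|\Lambda(T)|\le\pi\Delta+2\sup|\hat\Lambda-\Lambda| .$$

The supremum is at most $\pi$ times the Kolmogorov distance between the empirical and true distributions, whose expectation is $O(n^{-1/2})$.

The lower bound $cn^{-1/2}$ comes from normal shifts. It remains to consider $\varepsilon=\min\{\Delta,\varepsilon_n\}\ge n^{-1/2}$. Repeat the proof of Theorem 1 with a symmetric $s_0$ and a single interval $[\ell,2\ell]$, taking powers of two

$$\ell\asymp\varepsilon^{-2/p},\qquad k_\ell=2h_\ell\asymp\varepsilon,$$

and $\rho_\ell=1$. The norm bounds and (3.2) hold as before. So does (3.5), because $\ell^{-1}h_\ell^3\asymp\varepsilon^{3+2/p}\le N^{-1}$. The number of cells is $O(n^{1/2+1/p})=o(e^{2K})$. On the event (3.3),

$$\|s-s(-\cdot)\|\le2\tau(\|u\|+\|v\|)\le2\eta\ell^{-p/2}\le\Delta$$

if $\eta$ is small. Then $s/\|s\|\in\mathscr G(\Delta)$, and the lower bound $c\varepsilon$ follows uniformly in $\Delta$.

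**6. An example.** Sparse regions affect $\hat\theta_n$ even when it is centered at $\theta_n$. Beran's normal limit for asymmetric densities, his Theorem 2, assumes a growth condition on ratios of window values, numbered [3.3]. (Square brackets refer to equations in his paper.) He expected this condition to be superfluous. The following example shows that it is not.

In this section we use his notation. Let

$$\hat s_n^2(x)=(nc_n)^{-1}\sum_iw((x-X_i)/c_n),\qquad s_n^2=E\hat s_n^2 .$$

Let $b_n(x)$ equal one for $|x|\le a_n$, equal $(1-(|x|-a_n)^2)^2$ for $a_n\le|x|\le a_n+1$, and vanish otherwise. Let $\hat\mu_n$ be the arctangent $M$-estimator, with limit $\mu$. Then $\hat\theta_n=T(\hat s_nb_n(\cdot-\hat\mu_n))$ and $\theta_n=T(h_n)$, where $h_n=s_nb_n(\cdot-\mu)$ and any maximizers may be used.

THEOREM 5. *Let $g$ be the chi-squared density with $22$ degrees of freedom. Take $w(x)=\frac12e^{-|x|}$, $c_n=n^{-1/5}$ and $a_n=\log n$. Every hypothesis of Beran's Theorem 2 other than* [3.3] *holds, and $n^{1/2}(\hat\theta_n-\theta_n)\to\infty$ in probability.*

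PROOF. Here $s(x)\propto x^5e^{-x/4}$ and $r_s(t)\propto t^{11}e^{-t/2}$ on the positive half-line. So the Fisher information is finite, and $s$ is nondegenerate with $T(s)=22$. The window, cutoff and preliminary estimator are Beran's own examples, and his requirement $a_n^2/(nc_n^4)\to0$ is met.

His Lemmas 2–4 and equations [3.35]–[3.42] and [3.44], together with the variance bounds [3.45] and [3.47], do not use [3.3]. They give $\theta_n\to22$ and

$$\{-\tfrac14r_s''(22)+o_p(1)\}\,n^{1/2}(\hat\theta_n-\theta_n)=V_n+O_p(1),\tag{6.1}$$

where

$$V_n=-n^{1/2}\int h_n'(2\theta_n-x)\,\frac{(\hat s_n(x)-s_n(x))^2}{2s_n(x)}\,b_n(x-\mu)\,dx .$$

For $x\ge1$ we have $s_n^2(x)\ge ce^{-x/2}$, while $s_n^2(y)\le Ce^{y/2}$ for all $y$. Since $|h_n'|\le Cc_n^{-1}s_n$, it follows that $|h_n'(2\theta_n-x)|\le Cc_n^{-1}s_n(x)$ for $x\ge1$. By [3.9], $E(\hat s_n-s_n)^2\le(nc_n)^{-1}$. The range $x\ge1$ therefore contributes $O_p(a_nn^{-1/2}c_n^{-2})=o_p(1)$ to $V_n$.

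The function $s_n^2$ is log-concave, being a convolution of log-concave densities. It converges uniformly to $g$, together with its derivative, and $g$ has its mode at $20$. For large $n$, then, $h_n'\le0$ on $[42,\infty)$ and $h_n'\le-c$ on $[43,45]$. Thus every part of the range $x\le1$ contributes a nonnegative amount to $V_n$.

Put $y_n=n^{-0.082}$, so that $c_n=o(y_n)$ and $nc_ny_n^{10}\to0$. On $[y_n/2,y_n]$ we have $s_n\asymp y_n^5$. On the same interval, subadditivity of the square root gives

$$E\hat s_n(x)\le(nc_n)^{1/2}\int w^{1/2}(z)g(x-c_nz)\,dz\le C(nc_n)^{1/2}y_n^{10}=o(y_n^5).$$

Since $(\hat s_n-s_n)^2/s_n\ge s_n-2\hat s_n$, this interval contributes at least

$$cn^{1/2}y_n^6(1-o_p(1))=cn^{0.008}(1-o_p(1)).$$

So $V_n\to\infty$ in probability, and (6.1) completes the proof.
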